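# A polynomial selection rule for the dual-active-set method on network flow problems with well-conditioned quadratic costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual-active-set method of Goldfarb and Idnani, which Boland extended to positive semi-definite problems with network flows in mind, does not prescribe which violated constraint is to be activated next. We show that on networks this choice can make the difference between exponential and polynomial behaviour. We consider flow problems with $m$ arcs in which some arcs enter the objective linearly and the others through a positive definite matrix, not necessarily diagonal, with condition number $K$. We give a deterministic selection rule under which the method terminates, from any admissible starting active set, in a number of iterations bounded by a polynomial in $m$ and $K$. The bound does not depend on the supplies, capacities or linear costs, and no nondegeneracy is assumed. In contrast, we show that the customary rule, which selects the most violated constraint, can take more than $2^{m/6}$ iterations even when the Hessian is the identity.

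*Keywords:* Quadratic programming; Positive semi-definite; Active-set method; Network flows; Selection rule

## 1. Introduction

The dual-active-set method of Goldfarb and Idnani [12] is a standard tool for strictly convex quadratic programming. Boland [4] generalized it to positive semi-definite problems, chiefly to support specializations such as the active-set-on-a-graph algorithm for network optimization [5,6]. Both [12] and [4] recommend activating the most violated constraint, on the strength of computational experience, and neither gives a polynomial bound on the number of iterations.

When all costs are linear, the method is the dual simplex method. On networks that method has polynomial pivot rules, due to Orlin, Plotkin and Tardos [15] and to Armstrong and Jin [1], although classical simplex rules can be exponential [19]. In this paper we prove corresponding results for quadratic costs.

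Let $(V,E)$ be a connected directed graph without loops, with $n$ nodes, $m$ arcs and incidence matrix $N$. Thus $(Nx)_v$ is the flow out of $v$ minus the flow into $v$. The arcs are partitioned into a set $J$ of *quadratic* arcs and a set $L$ of *linear* arcs, either of which may be empty. The network quadratic programming problem (NQPP) is

$$\begin{array}{ll}\min & f(x)\stackrel{\text{def}}{=}\frac12 x_J^{\mathrm T}Qx_J+p^{\mathrm T}x\\ \text{subject to} & Nx=b,\quad x\geqslant 0,\end{array}$$

where the entries of $b$ sum to zero and $Q$ is symmetric positive definite. We write $K$ for the ratio of the largest to the smallest eigenvalue of $Q$, with $K=1$ if $J=\emptyset$. A capacity is accommodated in the usual way, by making its slack the flow on a new linear arc. This changes neither $K$ nor the iterates.

Our main result, Theorem 1, is a rule for selecting the violated constraint under which the method solves the NQPP in

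$$O\big(m^{29}K^2\log^6(2mK)\big)$$

iterations. The method itself is unchanged, and ties in its ratio test may be broken arbitrarily. The rule sees the graph, the partition of the arcs, the supplies, the active set and the current flow, but not $Q$, $p$ or the multipliers. The method is therefore strongly polynomial whenever $K$ is bounded by a polynomial in $m$. This covers Euclidean projection onto any flow polyhedron, and transportation problems with a uniform quadratic regularization. Theorem 2 shows that the most violated constraint rule is exponential already for Euclidean projection, from the usual empty starting set.

Strongly polynomial algorithms of other kinds are known. Granot and Skorin-Kapov [13] solve strictly convex problems in time independent of $b$ and $p$. Végh [18] solves separable quadratic flow problems with no dependence on the curvatures, and Cui, Li and Miao [7] extend this to constraint matrices with small integer entries. Our exponent is large and we do not compete with these algorithms: our subject is the active-set method itself.

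For active-set methods, the closest result we know is that of Fujishige, Kitahara and Végh [11]. They bound the iterations of the Lawson–Hanson method by a polynomial in the dimensions, the norm of the matrix and its circuit imbalance. Their problem is dual to projection onto a cone, which corresponds here to $b=0$ and $L=\emptyset$. Theorem 2 shows that the behaviour changes once $b\ne0$. Exponential examples for Wolfe's related method are given in [8].

We borrow several ideas. As in [15], the pivots are steered by an auxiliary flow maintained by scaling [10]. Lemma 2 is a degree-counting argument like those of Balinski [2]. As in [11], linear convergence is converted into exact termination, here with the help of a lemma of Goemans [16]. The difficulty peculiar to our setting is that the inactive arcs no longer form a tree. One activation can drop many constraints, including those just activated, and the method offers no control over its step length.

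In Section 2 we describe the method on a network. In Section 3 we show how it can be made to drop an arc from a prescribed cut. Section 4 presents the selection rule and proves the bound. In Section 5 we give the exponential example, and show that a bound free of $K$ would also bound the lengths of shortest monotone paths on all simple polytopes.

## 2. The dual-active-set method on a network

We assume $m\geqslant n\geqslant2$, since otherwise $Nx=b$ determines $x$. A *flow* is a solution of $Nx=b$, and it is *feasible* if $x\geqslant0$. A *circulation* is a solution of $Nx=0$. Cycles need not be directed, and are identified with their signed incidence vectors. We write $x(B)$ for the sum of the entries of $x$ indexed by $B$.

Scaling $f$ does not affect the flows generated, so we take the eigenvalues of $Q$ to lie in $[1,K]$. We extend $Q$ by zeros to all of $E$, and put $\|h\|_Q=(h^{\mathrm T}Qh)^{1/2}$ and $\ell=\log(2mK)$. We will often use

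$$\|h_J\|_2\leqslant\|h\|_Q\leqslant\sqrt K\,\|h_J\|_2,\qquad \|h_J\|_1\leqslant\sqrt m\,\|h\|_Q .$$

The arcs in the active set $\mathscr A$ are called *active*, and the others *free*.

**Definition 1.** A triple $(\mathscr A,x,\lambda)$ is a *state* if

(i) the free arcs form a connected spanning subgraph and contain no cycle of linear arcs,

(ii) $x$ is a flow with $x_{\mathscr A}=0$, and

(iii) $\lambda\geqslant0$ vanishes outside $\mathscr A$, and $\nabla f(x)-\lambda$ is orthogonal to every circulation.

Once the equations $Nx=b$ are eliminated, (i) is the pair of rank conditions in Proposition 1 of [4]. It ensures that $\mathscr A$ determines $x$ and $\lambda$. If $L=\emptyset$, then $\mathscr A=\emptyset$ gives a state. In general the first phase of [4] supplies one, unless some directed cycle of linear arcs has negative cost, in which case there is no optimal solution. For a state and any flow $y$ we have

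$$f(y)-f(x)=\lambda^{\mathrm T}y+\tfrac12\|y-x\|_Q^2. \tag{1}$$

In particular, a state with $x\geqslant0$ is optimal. Otherwise the method selects a *violated* arc, that is, an arc $j$ with $x_j<0$, and activates it. In network terms the activation of [4,12] is as follows.

**while** $j\notin\mathscr A$ **do**

&emsp;**if** $j$ is a bridge of the graph of free arcs **then**

&emsp;&emsp;Set $d\leftarrow0$, $t_1\leftarrow\infty$, and $r\leftarrow$ the signed incidence vector of the cut determined by $j$, with $r_j=1$.

&emsp;**else**

&emsp;&emsp;Set $d\leftarrow$ the circulation minimizing $d^{\mathrm T}Qd$ subject to $d_{\mathscr A}=0$ and $d_j=1$, and set $t_1\leftarrow-x_j$.

&emsp;&emsp;Set $r\leftarrow$ the vector, zero outside $\mathscr A\cup\{j\}$, for which $Qd-r$ is orthogonal to every circulation.

&emsp;**endif**

&emsp;Set $t_2\leftarrow\min\{-\lambda_k/r_k: k\in\mathscr A,\ r_k<0\}$, where $\min\emptyset=\infty$, and let $k$ be any minimizer.

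&emsp;**if** $t_1=t_2=\infty$ **then** STOP (the problem is infeasible).

&emsp;Set $t\leftarrow\min\{t_1,t_2\}$, $x\leftarrow x+td$ and $\lambda\leftarrow\lambda+tr$.

&emsp;**if** $t_1\leqslant t_2$ **then** $\mathscr A\leftarrow\mathscr A\cup\{j\}$ **else** $\mathscr A\leftarrow\mathscr A\setminus\{k\}$ (arc $k$ is *dropped*).

**enddo**

In both branches $Qd-r$ is orthogonal to every circulation and $r_j\geqslant0$. In the second branch $r_j=d^{\mathrm T}Qd$, and the case $r_j=0$ is the one that [4] treats by looking ahead. If the method stops, all arcs of the cut point the same way and carry a negative total flow, so the problem is indeed infeasible.

**Lemma 1.** *Suppose that the activation of $j$ leads from $x$ to $x'$.*

(a) *If dropping $k$ completes a cycle of free linear arcs, then this cycle contains $j$, and $j$ and $k$ have the same direction on it.*

(b) $f(x')-f(x)\geqslant\frac12\|x'-x\|_Q^2$.

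**Proof.** For such a cycle $g$ we have $Qg=0$, so $r_kg_k+r_jg_j=r^{\mathrm T}g=0$. Since $r_k<0\leqslant r_j$, part (a) follows.

For (b), parametrize the motion of $x$ by the increase $t\in[0,a]$ in $x_j$, and let $\rho(t)$ be the current value of $d^{\mathrm T}Qd$. The active set only shrinks during the motion, so $\rho$ is nonincreasing. The multiplier $\lambda_j$ grows at rate $\rho$, and $f$ grows at rate $\lambda^{\mathrm T}d=\lambda_j$. Hence

$$f(x')-f(x)\geqslant\int_0^a(a-t)\rho\,dt\geqslant\frac a2\int_0^a\rho\,dt\geqslant\frac12\Big(\int_0^a\sqrt\rho\,dt\Big)^2\geqslant\frac12\|x'-x\|_Q^2 .$$

The second inequality is Chebyshev's inequality for two nonincreasing functions, and the third is the Cauchy–Schwarz inequality. □

By (a), the free linear arcs other than $j$ never contain a cycle. Thus $d$ is unique, and a completed activation ends in a state. By (b), if $s$ consecutive activations lead from $x$ to $x'$, then

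$$\|x'-x\|_Q^2\leqslant2s\,\big(f(x')-f(x)\big). \tag{2}$$

We count activations; the number of drops exceeds this by at most $m$. We do not rely on the finite termination theorem of [4]. That theorem needs an anti-cycling proviso, because the algorithm of [4] contains the dual simplex method, which can cycle [3].

## 3. Opening a cut

Suppose that a set of nodes has a net demand while every arc entering it is active. Then one of these arcs must eventually be dropped. In this section we bring this about in polynomially many activations, selecting only arcs which leave the set. Here and in Section 4, every procedure is understood to end if the method detects infeasibility.

### 3.1. Activations at a set of nodes

**Definition 2.** An activation of $j$ leading from $x$ to $x'$ is *large* if $\|(x'-x)_J\|_1\geqslant|x_j|$, and *small* otherwise.

The activation of a quadratic arc is always large. By Lemma 1, a large activation increases $f$ by at least $x_j^2/(2m)$. A small activation may gain nothing, so these must be counted combinatorially.

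**Lemma 2.** *Let the node set $X$ be connected by free linear arcs with both ends in $X$. Suppose that only linear arcs leaving $X$ are selected, or only linear arcs entering $X$. Then at most $2n-2$ consecutive activations are small.*

**Proof.** By symmetry we treat arcs leaving $X$. The set $X$ remains connected, since no arc inside it is selected. Let $\Phi$ be the number of free linear arcs, plus the number of these which do not leave $X$. Then $0\leqslant\Phi\leqslant2n-2$ in every state, and the second term never decreases. We show that a small activation of $j$ increases $\Phi$.

Decompose the circulation $x'-x$ into cycles conforming to its signs. The cycles through $j$ have total weight $|x_j|$. As the activation is small, one of them, say $g$, consists of linear arcs. So at least one linear arc is dropped. If two or more are dropped, the first term of $\Phi$ increases.

Suppose that exactly one linear arc $k$ is dropped. The first term is then unchanged. The arc $k$ lies on $g$, and by Lemma 1 it has the direction of $j$. If $k$ left $X$, the part of $g$ from the tail of $j$ to the tail of $k$ would join two nodes of $X$, use $j$, and lie in the original forest of free linear arcs. But the path in this forest between two nodes of $X$ stays inside $X$. Hence $k$ does not leave $X$, and the second term increases. □

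### 3.2. Starved sets

**Definition 3.** A node set $T$ is *starved* if $b(T)<0$, every arc entering $T$ is active, and each of $T$ and $V\setminus T$ is connected by free arcs lying inside it.

Let $Z$ be the set of arcs leaving a starved set $T$. As long as the entering arcs are active,

$$x(Z)=b(T)<0. \tag{3}$$

A *cluster* is a component of the graph on $V$ formed by the free linear arcs outside $Z$. Each cluster lies in $T$ or in $V\setminus T$. The linear arcs of $Z$ incident with a cluster $X$ form a *bundle* $B_X$. Each quadratic arc of $Z$ is a bundle by itself. The procedure CUT$(T)$ is the following.

**while** every arc entering $T$ is active **do**

&emsp;Choose a bundle $B$ with $x(B)$ least, and set $\delta\leftarrow-x(B)$.

&emsp;**repeat** activate the most violated arc of $B$

&emsp;**until** the activation is large, or $x(B)>-\delta/2$, or an arc entering $T$ is free.

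**enddo**

We call one execution of the outer loop a *stage*. A stage is *ordinary* if it drops no arc entering $T$ and no linear arc outside $Z$.

**Lemma 3.** *At the start of a stage, $\delta>0$ and*

$$v\stackrel{\text{def}}{=}\sum_{e\in Z}\max\{-x_e,0\}\leqslant4m^2\delta .$$

*A stage has at most $2n$ activations. An ordinary stage increases $f$ by at least $\delta^2/(16m^3)$.*

**Proof.** The bundles of the clusters in $T$, together with the quadratic arcs of $Z$, partition $Z$ into at most $m$ nonempty parts. Each part has flow at least $-\delta$, and by (3) the total is negative. So $\delta>0$, and the absolute values of these flows sum to at most $2m\delta$. The same holds with the clusters in $V\setminus T$.

The free linear arcs of $Z$ form a forest on the clusters. Delete one such arc $e$, and consider the clusters in the component containing its tail. Then $x_e$ is the sum of $x(B_X)$ over those which lie in $T$, minus the sum over the others. Thus $|x_e|\leqslant4m\delta$. Quadratic arcs of $Z$ have $x_e\geqslant-\delta$, so the bound on $v$ follows.

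The length of a stage is bounded by Lemma 2. Every arc selected in the stage has flow at most $-\delta/(2m)$. So if the stage ends with a large activation, it gains at least $\delta^2/(8m^3)$. Otherwise an ordinary stage has $B=B_X$ for a cluster $X$, and it raises $x(B)$ by more than $\delta/2$. The other linear arcs with exactly one end in $X$ are active throughout the stage. Conservation of flow on $X$ therefore shows that $x_J$ changes by more than $\delta/2$ in the 1-norm. By (2), the gain is at least $\delta^2/(16m^2)$. □

**Proposition 1.** *If $T$ is starved, then CUT$(T)$ ends after $O(m^{10}K\ell)$ activations.*

**Proof.** Take any initial sequence of stages after which all arcs entering $T$ are still active, and let $(\bar{\mathscr A},\bar x,\bar\lambda)$ be the state reached. It suffices to show that the sequence has $O(m^9K\ell)$ stages. Arcs outside $Z$ are never selected, and the free linear arcs form a forest, so fewer than $n$ of these stages fail to be ordinary.

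Let $(\mathscr A,x,\lambda)$ be the state at the start of an ordinary stage, and put

$$h=\bar x-x,\qquad G=f(\bar x)-f(x),\qquad \Lambda=\max\{\bar\lambda_e: e\in Z\setminus\mathscr A\}.$$

A term $\bar\lambda_ex_e$ can be nonzero only if $e\in\bar{\mathscr A}\setminus\mathscr A$, and then $e\in Z$. Applying (1) at $\bar x$ gives

$$G+\tfrac12\|h\|_Q^2=-\bar\lambda^{\mathrm T}x\leqslant\Lambda v. \tag{4}$$

Since $G>0$, we have $\Lambda>0$. Let $e$ attain the maximum defining $\Lambda$. By (3), some arc $e'\in Z$ is free at $\bar x$, and $e'\neq e$. Form a cycle $g$ which traverses $e$ forwards and $e'$ backwards, and is completed by paths in $T$ and $V\setminus T$ that were free when the procedure began. These paths remain free, so

$$\Lambda\leqslant\bar\lambda_e+\lambda_{e'}=(\bar\lambda-\lambda)^{\mathrm T}g=h^{\mathrm T}Qg\leqslant\sqrt{mK}\,\|h\|_Q .$$

Substituting in (4) gives $G+\Lambda^2/(2mK)\leqslant\Lambda v$. With Lemma 3 this yields

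$$G\leqslant\tfrac12mKv^2\leqslant8m^5K\delta^2,\qquad \Lambda\leqslant8m^3K\delta,\qquad G\leqslant4m^2\Lambda\delta. \tag{5}$$

The stage gains at least $\delta^2/(16m^3)$. By the first bound in (5), it therefore multiplies $G$ by at most $1-1/(128m^8K)$. The gain also gives $\delta^2\leqslant16m^3G$, so the other two bounds imply

$$\frac{\Lambda^2}{2^{10}m^9K^2}\leqslant G\leqslant2^8m^7\Lambda^2 .$$

As $G$ never increases, only $O(m^8K\ell)$ ordinary stages can share one value of $\Lambda$. But $\Lambda$ is an entry of the fixed vector $\bar\lambda$, so it takes at most $m$ values. □

## 4. The selection rule

We must now decide which cuts to open. For this purpose the rule maintains an auxiliary vector, and tries to turn it into a feasible flow which vanishes on the active set and is close to $x$ on the quadratic arcs. We will twice use the following result.

**Lemma 4** (Goemans; see [16]). *Let $u\in\mathbb R^s$ with $s\geqslant2$. Let $\omega_1,\dots,\omega_q$ be positive numbers, each of the form $y^{\mathrm T}u$ with $y\in\{0,\pm1\}^s$, such that $\omega_{i+1}\leqslant\omega_i/2$. Then $q=O(s\log s)$.*

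### 4.1. The guide

**Definition 4.** A *guide* is a vector $z\in\mathbb R^E$ with $z\geqslant0$ and $z_{\mathscr A}=0$. The *excess* of a node $v$ is $(b-Nz)_v$, and $\varepsilon(z)$ is the sum of the positive excesses.

A guide remains a guide when an arc with $z_e=0$ is activated. It is a feasible flow exactly when $\varepsilon(z)=0$.

Let $H$ be either $L$ or $E$. The *residual graph* for $H$ contains each free arc of $H$, and also its reverse if $z_e>0$. The procedure SCALE$(H)$ alters $z$ only on $H$.

**loop**

&emsp;Augment $z$ along shortest residual paths from nodes of positive excess to nodes of negative excess, until no such path remains.

&emsp;**if** $\varepsilon(z)=0$ **then** RETURN.

&emsp;Set $\Delta\leftarrow\varepsilon(z)/(4m)$.

&emsp;Round $z_e$ down to a multiple of $\Delta$ for each $e\in H$ with $z_e<6m\Delta$.

&emsp;**while** some node $s$ has excess at least $\Delta$ **do**

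&emsp;&emsp;**while** the set $S$ of nodes reachable from $s$ has no node of negative excess **do** OPEN$(S,H)$ **enddo**

&emsp;&emsp;Send $\Delta$ units along a residual path from $s$ to a node of negative excess.

&emsp;**enddo**

**endloop**

The procedure OPEN$(S,L)$ is

**while** every linear arc leaving $S$ is active **do**

&emsp;**if** $\|(x-z)_J\|_1\geqslant\Delta/(4m)$ **then** abandon SCALE$(L)$, keeping the current state and guide,

&emsp;**else** activate the most violated linear arc entering $S$.

**enddo**

and the procedure OPEN$(S,E)$ is

**while** every arc leaving $S$ is active **do**

&emsp;Choose a component $T$, with $b(T)<0$, of the graph of free arcs on $V\setminus S$, and call CUT$(T)$.

**enddo**

**Lemma 5.** *Each call of OPEN$(S,H)$ is well defined. It selects only violated arcs with $z_e=0$, and no arc with both ends in $S$. It makes at most $2n$ activations if $H=L$, and $O(m^{11}K\ell)$ if $H=E$.*

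**Proof.** By the definition of $S$, it is connected by free arcs of $H$ lying inside it. The arcs of $H$ leaving $S$ are active, and $z$ vanishes on all arcs of $H$ with exactly one end in $S$. The total excess of $S$ is at least $\Delta$.

Let $H=L$ and put $\theta=\Delta/(4m)$. The total excess of $S$ equals the net outflow of $x-z$ from $S$. So while $\|(x-z)_J\|_1<\theta$, the linear arcs entering $S$ carry total flow at most $-\Delta+\theta\leqslant-\Delta/2$. The selected arc thus has flow at most $-2\theta$. A large activation then leaves $\|(x-z)_J\|_1>\theta$, and so is the last of the call. Lemma 2 bounds the number of small ones.

Let $H=E$. Then $b(S)\geqslant\Delta$, so a component $T$ with $b(T)<0$ exists. All arcs entering $T$ are active. The free graph is connected, so every other component is joined to $S$ by a free arc. Hence $T$ is starved.

An arc leaving $T$ either enters $S$ or is active when CUT$(T)$ is called, and in both cases $z_e=0$. No arc inside a component is selected. CUT$(T)$ ends with a free arc entering $T$, which either leaves $S$ or joins $T$ to another component. So there are at most $n$ calls, and Proposition 1 applies. □

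**Lemma 6.** *SCALE$(H)$ makes $O(m^3\log m)$ calls of OPEN. It changes each entry of $z$ by at most four times the initial value of $\varepsilon(z)$. If it is abandoned, then $\varepsilon(z)\leqslant5m\Delta$ at that time.*

**Proof.** Consider one pass through the outer loop. After the rounding, $\varepsilon(z)\leqslant5m\Delta$. Sending $\Delta$ units does not increase $\varepsilon(z)$. It reduces by one the sum of $\lfloor\text{excess}/\Delta\rfloor$ over the nodes of positive excess, so it is done at most $5m$ times. It follows that every positive entry of $z_H$ is at least $\Delta$ throughout the pass, and the guide stays nonnegative.

By Lemma 5, each completed call of OPEN enlarges the set reachable from $s$. A pass therefore makes at most $5mn$ calls. It ends with $\varepsilon(z)<n\Delta\leqslant m\Delta$.

Let $\varepsilon_i$ be the value of $\varepsilon(z)$ used to define $\Delta$ in the $i$th pass. We have shown that $\varepsilon_{i+1}\leqslant\varepsilon_i/4$. Now $\varepsilon_i$ is the total excess of the set reachable from the nodes of positive excess, and $z$ vanishes on the arcs of $H$ crossing the boundary of this set. So $\varepsilon_i$ is a combination, with coefficients in $\{0,\pm1\}$, of the entries of $b$ and of the fixed vector $z_{E\setminus H}$. By Lemma 4 there are $O(m\log m)$ passes.

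Finally, let $\varepsilon_0$ be the initial value of $\varepsilon(z)$. The first maximal augmentation changes an entry of $z$ by at most $\varepsilon_0$. The rest of pass $i$, together with the next maximal augmentation, changes it by at most $\Delta+5m\Delta+m\Delta\leqslant7\varepsilon_i/4$. The total is at most $\varepsilon_0+7\varepsilon_0/3$. □

### 4.2. The algorithm

The complete method is given below. All choices not otherwise specified are made by least index.

Start from any state.

**while** some arc is violated **do**

&emsp;Set $z_e\leftarrow\max\{x_e,0\}$ for every arc $e$.

&emsp;**if** some quadratic arc is violated **then** activate the most violated quadratic arc.

&emsp;Call SCALE$(L)$.

&emsp;Call SCALE$(E)$.

**enddo**

We call one execution of the loop a *round*. SCALE$(L)$ tries to repair the guide on the linear arcs alone. It gives up only when the remaining excess is comparable with the change in the quadratic flows, and that change has already been paid for by an increase in $f$. The next lemma makes this precise.

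**Lemma 7.** *There is a number $P=O(m^{14}K\ell^2)$, with $P\geqslant2$, such that every round makes at most $P$ activations. A completed round which increases $f$ by $\gamma$ ends with a guide $z$ which is a feasible flow and satisfies*

$$\|z-x\|_Q^2\leqslant P\gamma .$$

**Proof.** By Lemmas 5 and 6, a round makes at most $M=O(m^{14}K\ell^2)$ activations, of which at most $M_1=O(m^4\log m)$ precede SCALE$(E)$. That procedure is never abandoned, so the final guide is a feasible flow.

Let $x^0$ be the flow at the start of the round, and put $\sigma=\sqrt{2M_1\gamma}$. By (2), every state reached before SCALE$(E)$ has $\|x-x^0\|_Q\leqslant\sigma$. If a quadratic arc is violated at $x^0$, the first activation raises the most violated one to zero. Hence $x^0_e\geqslant-\sigma$ for all $e\in J$. So until SCALE$(E)$ begins we have $|z_e-x_e^0|\leqslant\sigma$ on $J$, and $\|(x-z)_J\|_1\leqslant2m\sigma$.

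If SCALE$(L)$ is abandoned, it follows that $\Delta\leqslant8m^2\sigma$, and so $\varepsilon(z)\leqslant40m^3\sigma$. If it is not abandoned, then $\varepsilon(z)=0$. By Lemma 6, the final guide has $|z_e-x_e^0|\leqslant161m^3\sigma$ on $J$. Thus

$$\|z-x^0\|_Q^2=O(m^{11}K\log m)\,\gamma .$$

The final flow has $\|x-x^0\|_Q^2\leqslant2M\gamma$ by (2), and the triangle inequality completes the proof. □

### 4.3. The number of rounds

Suppose that the NQPP is feasible. By (1) it is bounded below, so it has an optimal solution $x^*$ with multipliers $\lambda^*$. For a state, put $\Gamma=f(x^*)-f(x)$. If a guide $z$ is a feasible flow and $\eta=\|z-x\|_Q$, then (1) gives

$$\tfrac12\|x^*-x\|_Q^2\leqslant\Gamma\leqslant f(z)-f(x)=\tfrac12\eta^2. \tag{6}$$

Together with Lemma 7, this shows that $\Gamma$ decreases geometrically from round to round. To obtain a bound independent of $b$ and $p$, we show that it can pass through only a few orders of magnitude.

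**Lemma 8.** *Suppose that a state has a guide $z$ which is a feasible flow, and let $\eta=\|z-x\|_Q$. Then there is a number $\omega\geqslant0$ of the form $y^{\mathrm T}(x^*,\lambda^*)$, with $y\in\{0,\pm1\}^{2m}$, such that*

$$\Gamma\leqslant2mK\omega^2\qquad\text{and}\qquad\omega\leqslant4m\sqrt K\,\eta .$$

**Proof.** Let $\chi$ be the incidence vector of $J$. For $t\geqslant0$, consider the following systems in $h\in\mathbb R^E$ and $\pi\in\mathbb R^V$:

$$Nh=0,\qquad x^*+h\geqslant0,\qquad x_e^*+h_e\leqslant0\ \ (e\in\mathscr A),\qquad|h_e|\leqslant t\ \ (e\in J), \tag{7}$$

$$(\lambda^*+N^{\mathrm T}\pi)_e\geqslant-t\chi_e\ \ (e\in E),\qquad(\lambda^*+N^{\mathrm T}\pi)_e\leqslant t\chi_e\ \ (e\notin\mathscr A). \tag{8}$$

Both are solvable for $t=2\sqrt K\eta$. For (7), take $h=z-x^*$, which has $\|h\|_Q\leqslant2\eta$ by (6). For (8), choose $\pi$ so that $\lambda^*+N^{\mathrm T}\pi=\lambda-Q(x-x^*)$. The last term vanishes on $L$, and its entries have size at most $\sqrt K\|x-x^*\|_Q\leqslant\sqrt K\eta$.

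Let $\tau$ be the least $t\geqslant0$ for which both systems are solvable. Their coefficient matrices are totally unimodular. For such a matrix $W$, the system $W\xi\leqslant c$ is solvable if and only if $\mu^{\mathrm T}c\geqslant0$ for every 0–1 vector $\mu$ with $\mu^{\mathrm T}W=0$ (see [17]). Solvability of (7) and (8) is therefore equivalent to finitely many inequalities

$$\kappa t\geqslant y^{\mathrm T}(x^*,\lambda^*),\qquad\kappa\in\{0,\dots,2m\},\quad y\in\{0,\pm1\}^{2m}.$$

If $\tau>0$, one of these with $\kappa\geqslant1$ is tight at $\tau$, and we set $\omega=\kappa\tau$. If $\tau=0$, we set $\omega=0$. Then $\tau\leqslant\omega\leqslant2m\tau\leqslant4m\sqrt K\eta$.

Now let $h$ and $\pi$ solve the systems for $t=\tau$. The flow $z'=x^*+h$ is feasible and vanishes on $\mathscr A$. By (8), we can write $\lambda^*+N^{\mathrm T}\pi=\nu+w$, where $\nu$ vanishes outside $\mathscr A$ and $|w_e|\leqslant\tau\chi_e$ for all $e$. The circulation $d=x-z'$ vanishes on $\mathscr A$, so $\nabla f(z')^{\mathrm T}d=(Qh+w)^{\mathrm T}d$. Hence

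$$f(x)\geqslant f(z')-\big(\|h\|_Q+\|w\|_2\big)\|d\|_Q+\tfrac12\|d\|_Q^2\geqslant f(x^*)-\tfrac12\big(\|h\|_Q+\|w\|_2\big)^2 .$$

Both norms in the last term are at most $\sqrt{mK}\,\tau$, so $\Gamma\leqslant2mK\tau^2$. □

**Theorem 1.** *Consider an NQPP with $m$ arcs in which $Q$ has condition number $K$. From any state, and however ties in the ratio test are broken, the algorithm of Section 4.2 finds an optimal solution or detects infeasibility within $O(m^{29}K^2\log^6(2mK))$ activations.*

**Proof.** A completed round produces a feasible flow. So if the problem is infeasible, this is detected in the first round. Suppose that it is feasible, and let $\Gamma_k$, $\eta_k$ and $\omega_k$ be the quantities above at the end of round $k$. Let $\Gamma_0$ be the initial value of $\Gamma$. By (6) and Lemma 7,

$$2\Gamma_k\leqslant\eta_k^2\leqslant P(\Gamma_{k-1}-\Gamma_k),$$

so $\Gamma_k\leqslant(1-1/P)\Gamma_{k-1}$. By Lemma 8, for $t\geqslant1$,

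$$\omega_{k+t}^2\leqslant16m^2KP\,\Gamma_{k+t-1}\leqslant32m^3K^2P\,(1-1/P)^{t-1}\omega_k^2 .$$

Thus $\omega_{k+t}\leqslant\omega_k/2$ for some fixed $t=O(P\ell)$. Also $\omega_k>0$ whenever $\Gamma_k>0$. By Lemma 4, only $O(mP\ell\log m)$ rounds can end with $\Gamma_k>0$.

A round which starts with $\Gamma=0$ has no gain, so by Lemma 7 it ends with $z_J=x_J$. Then $z-x$ is a circulation on the forest of free linear arcs. Hence $x=z\geqslant0$, and the algorithm terminates. Each round has at most $P$ activations, and the bound follows. □

### 4.4. The work per activation

The last paragraph of the proof shows that a round without gain ends at a feasible flow. So every round contains an activation. Between activations the rule therefore performs only $O(m\log m)$ maximum flow computations and polynomially many graph searches. Each rounding needs $O(m)$ comparisons per arc.

For rational data, the iterates solve linear systems formed from the input, and so have polynomial size. The guide is reset in each round. If $q$ is a common denominator of $b$ and $x^0$, the proof of Lemma 6 shows that its entries remain integer multiples of $1/(4mq)$, and it bounds their magnitude. The algorithm is thus strongly polynomial on any class of problems in which $K$ is bounded by a polynomial in $m$.

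## 5. The roles of the rule and of the condition number

### 5.1. The most violated constraint rule

We now show that Theorem 1 fails for the rule recommended in [4,12], even when $K=1$. The counter in the construction is of the type used by Klee and Minty [14] and Zadeh [19]. Extra arcs lead the method to it from the empty active set.

**Theorem 2.** *For every $k\geqslant1$ there is a feasible NQPP with $m=6k$, $L=\emptyset$ and $Q=I$ on which the method, started at $\mathscr A=\emptyset$ and always selecting an arc with least $x_e$, makes $4k+2(2^k-1)$ activations, however ties are broken.*

**Proof.** The nodes are a root $u_0=w_0$, and two nodes $u_i,w_i$ at each level $i=1,\dots,k$. Put $c_i=2^i$ for $i<k$ and $c_k=2^{k+1}$. Let $b(u_i)=c_i=-b(w_i)$ for $i\geqslant1$, with no supply at the root. Each of $u_i$ and $w_i$ has three arcs joining it to level $i-1$:

- a *low* arc of cost $0$, namely $(u_{i-1},u_i)$ or $(w_i,w_{i-1})$ respectively;
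- a *spare* arc of cost $R$, parallel to the low arc;
- a *high* arc, namely $(u_i,w_{i-1})$ or $(u_{i-1},w_i)$ respectively.

Number the high arcs $h_1,\dots,h_{2k}$ in order of level, and give $h_t$ the cost $R^{t+1}$. We take $R$ sufficiently large. Constants in $O(\cdot)$ depend only on $k$.

*The first $4k$ activations.* Suppose that $\mathscr A=\{h_{t+1},\dots,h_{2k}\}$ with $t\geqslant1$. Then $x=-R^{t+1}y+O(R^t)$, where $y$ is the orthogonal projection of the unit vector for $h_t$ onto the circulations vanishing on $\mathscr A$. We have $y_{h_t}=\|y\|_2^2>0$, and on the other free arcs $y$ is a difference of node potentials.

If such an arc $e$ has $y_e\ne0$, take a level set of the potential separating its ends. All free arcs other than $h_t$ which cross this cut carry nonzero flow in the same sense, with total $y_{h_t}$. They include a low arc and its spare, so $|y_e|<y_{h_t}$. Hence $h_t$ is selected. During its activation, each $h_s$ with $s>t$ has multiplier $R^{s+1}+O(R^{t+1})$, so nothing is dropped.

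Once all high arcs are active, the free graph is a tree of parallel pairs. Each free spare arc carries $-R/2+O(1)$, and every other arc carries at least $-O(1)$. The spare arcs are therefore selected one by one. An active spare arc has multiplier $R+O(1)$, and $h_s$ has multiplier $R^{s+1}+O(R)$, so again nothing is dropped. The free arcs are now exactly the low arcs.

*Activations at a tree.* Consider any spanning tree which uses, for each node other than the root, either its low arc or its high arc. Let $\alpha_i$ and $-\beta_i$ be the potentials of $u_i$ and $w_i$ which give the tree arcs zero reduced cost with respect to $p$, where $\alpha_0=\beta_0=0$. Then $\alpha_i$ is either $\alpha_{i-1}$ or the cost of the high arc of $u_i$ less $\beta_{i-1}$, and symmetrically for $\beta_i$. By induction, both lie between $0$ and the largest cost at levels up to $i$.

At a node of level $i$ with high arc $h_t$, the unused arc of the low–high pair has reduced cost $R^{t+1}-\alpha_{i-1}-\beta_{i-1}\geqslant R$. The reduced cost of the spare arc exceeds that of the low arc by $R$. So every nontree arc has reduced cost at least $R$. Tree flows are $O(1)$, so the multipliers differ from the reduced costs by $O(1)$.

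Suppose that a tree arc is selected. It is a bridge, and the other arc $e'$ of its low–high pair crosses the cut in the opposite direction. Moving the reduced costs along the cut until that of $e'$ vanishes gives the reduced costs of another tree of the same kind. Hence $e'$ is dropped first, and all other arcs of $\mathscr A$ keep multipliers of at least $R-O(1)$. The flow then changes by $O(1)$ around a cycle, with no further drop. The activation thus simply exchanges the low and high arcs of one node.

*The counter.* Suppose that at each level both nodes use low arcs or both use high arcs. The two tree arcs at level $i$ then carry the same flow $\varphi_i$, where

$$\varphi_i=\pm(c_i-\varphi_{i+1}),\qquad\varphi_{k+1}=0, \tag{9}$$

with the plus sign for a high level and the minus sign for a low level. It follows that $|\varphi_i|>2^k$ for $1\leqslant i\leqslant k$. If $i<i'$ are consecutive violated levels, then

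$$|\varphi_i|-|\varphi_{i'}|=c_{i'-1}-\sum_{i\leqslant j<i'-1}c_j>0 .$$

So an arc at the lowest violated level $i$ is selected.

After this exchange, $u_i$ and $w_i$ hang from the same node, and the supplies of their subtrees cancel. The flows at lower levels then satisfy (9) with $\varphi_i$ replaced by $0$, and so have size less than $2^k$. Higher levels are unchanged. Hence the other arc at level $i$ is selected next.

By (9), the two activations together reverse the signs of $\varphi_1,\dots,\varphi_i$. Regard the violated levels as the ones of a binary number, with level 1 least significant. Each pair of activations reduces this number by one. At the tree of low arcs it is $2^k-1$, and when it reaches zero the flow is feasible. □

### 5.2. Relationship with the simplex method on general polytopes

If $K$ is unrestricted, the matrix $Q$ can conceal an arbitrary linear program. The following reduction is similar in spirit to that of Disser and Mosis [9] for Wolfe's method.

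**Proposition 2.** *Let $\mathscr P=\{\lambda\in\mathbb R^s: B\lambda=a,\ \lambda\geqslant0\}$ be a polytope, where $B$ has full row rank and all feasible bases are nondegenerate. Let $c^{\mathrm T}\lambda$ take distinct values at the vertices. For each vertex there are an NQPP with $2s$ arcs and a state from which every run, under any rule, traces a path of edges of $\mathscr P$. The path leads from that vertex to the maximizer, and $c^{\mathrm T}\lambda$ increases along it.*

**Proof.** For $\epsilon>0$ write

$$g(\lambda)=c^{\mathrm T}\lambda-\frac{1}{2\epsilon}\|B\lambda-a\|_2^2-\frac\epsilon2\|\lambda\|_2^2=-\tfrac12\lambda^{\mathrm T}M\lambda+q^{\mathrm T}\lambda+\text{const}.$$

Up to a constant, $g$ is the dual function of the problem of minimizing $\frac12x^{\mathrm T}M^{-1}x+(M^{-1}q)^{\mathrm T}x$ over $x\geqslant0$. Make this an NQPP by letting $x_i$ be the flow on a quadratic arc from a common centre to a node $v_i$, with a linear return arc of cost zero. Give each $v_i$ a supply so large that the return arcs are never violated. A set $\mathscr A$ of quadratic arcs then gives a state exactly when the maximizer $\lambda(\mathscr A)$ of $g$, among vectors supported on $\mathscr A$, is nonnegative.

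If $\mathscr A$ is a feasible basis, then as $\epsilon\to0$ the vector $\lambda(\mathscr A)$ tends to its vertex, and $g(\lambda(\mathscr A))$ tends to the value of that vertex. So $\mathscr A$ gives a state for small $\epsilon$.

Conversely, suppose that $\mathscr A$ gives a state, with $g(\lambda(\mathscr A))$ bounded below, along a sequence $\epsilon\to0$. Since $\mathscr P$ is bounded, $\|\lambda\|_2=O(1+\|B\lambda-a\|_2)$ for $\lambda\geqslant0$. It follows that $\lambda(\mathscr A)$ is bounded and has a limit point in $\mathscr P$. Thus $\mathscr A$ contains a feasible basis. Stationarity puts $c_{\mathscr A}-\epsilon\lambda_{\mathscr A}$ in the row space of $B_{\mathscr A}$, so $c_{\mathscr A}$ lies in that space too. The objective is then constant on the face supported on $\mathscr A$. By our assumptions, $\mathscr A$ is itself a feasible basis.

There are finitely many sets $\mathscr A$, and $g$ does not decrease during a run. So for small $\epsilon$, a run started at a feasible basis visits only feasible bases, in increasing order of value, and can end only at the best one. An activation adds just one index, so consecutive bases are adjacent. □

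A version of Theorem 1 with no dependence on $K$ would therefore give a polynomial bound on the length of a shortest increasing path to the optimum on every simple polytope.

## 6. Conclusions

We have shown that the semi-definite dual-active-set method solves network flow problems in a number of iterations polynomial in the number of arcs and in the condition number of the quadratic part, provided that the violated constraints are suitably selected. The bound holds from any starting state and under arbitrary degeneracy, and the rule needs no access to the objective. The most violated constraint rule, by contrast, can be exponential even for the identity Hessian.

We have made no attempt to minimize the exponent. Two further questions remain unanswered here. Proposition 2 uses a nonseparable objective, so it leaves open whether the dependence on $K$ can be removed when $Q$ is diagonal. Also, Lemma 2 and the growth of the reachable set both use the structure of cuts in a graph, and we do not know whether Theorem 1 extends to all totally unimodular constraint matrices.
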